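\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[margin=1.4in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rint}{\operatorname{int}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\title{Gossip over Non-Holonomic Graphs:\\ Sharp Bounds on the Effect of the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weighted gossip process, two neighboring agents at a time replace their states by weighted averages of the two. Chen, Belabbas and Liu showed that the limit is independent of the order of the gossips exactly when the weights are holonomic. We strengthen this equivalence to a two-sided inequality that holds for all weights. Let $h$ be the largest logarithmic holonomy of a cycle, and let $D$ be the logarithm of the largest factor by which the order can change the weight of an agent in the limit. If no gossip reverses the ranking of the two states involved, then $\frac23h\le D\le(2^{n-2}-\frac23)h$ on every connected graph with $n\ge3$ nodes, however small the weights are. The upper constant cannot be lowered below $2^{n-2}-1$. For the distance of the limits to a prescribed weight vector, we determine the optimal constant exactly: it is $3\cdot2^{n-2}-2$. For gossips that may reverse the ranking, we give an upper bound that is optimal up to a factor of $8$.
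\end{abstract}

\section{Introduction}

Gossiping is among the simplest ways for $n$ agents to reach a consensus: at every step, one edge of a communication graph is activated and its two endpoints average their states~\cite{boyd}. In a {\em weighted} gossip process, each endpoint uses its own weights. If the activated edges keep connecting the graph, then the product of the update matrices still converges to a rank-one matrix $\bfo p^\top$~\cite{lorenz,CBL}, but the probability vector $p$ may depend on the order of activation. Chen, Belabbas and Liu attached a positive number $R_C$ to every cycle $C$ of the graph, and called the update matrices {\em holonomic} if all of these numbers equal $1$. Their main theorem~\cite[Theorem~1]{CBL} states that $p$ is independent of the order if and only if the matrices are holonomic.

On a graph with a cycle, holonomy is destroyed by almost every perturbation of the weights. The theorem then says that there is more than one limit, but not how far apart the limits are. This leads to three questions: (1) Can the effect of the order be bounded, from above and from below, by the numbers $R_C$, independently of how slowly the process converges? (2) If the weights are designed for a target vector $q$ but implemented inexactly, how far from $q$ can the limits be? (3) What are the best constants in such bounds?

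We answer these questions below. Let $h$ be the maximum of $\log R_C$, and let $D$ be the maximum of $\log(p_k/p'_k)$ over all agents $k$ and all limits $p,p'$. For gossips that do not reverse the ranking of the two states involved, we prove that
$$
\tfrac23\,h\;\le\;D\;\le\;\left(2^{n-2}-\tfrac23\right)h ,
$$
and we construct examples in which $D/h$ comes arbitrarily close to $2^{n-2}-1$ or exceeds it. A bound with one additional factor, which is shown to be necessary, covers all other weights. The equivalence of~\cite{CBL} is the statement that $D$ and $h$ vanish together. For question~(2), we obtain the exact optimal constant for every $n$.

The work~\cite{CBL} is the closest to ours. Order-independent limits for interactions among three agents are studied in~\cite{BC}. Bayram, Belabbas and Ba\c{s}ar~\cite{BBB} extend holonomy to vector-valued states and obtain finite limit sets along certain sequences of updates; matrices meeting their conditions are constructed in~\cite{BB}. All of these results rest on exact algebraic identities, and do not estimate the limit set when the identities fail.

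We also mention some related quantitative results. For a {\em single} irreducible stochastic matrix, small relative errors in the entries are amplified in the stationary vector by a factor at most linear in $n$~\cite{ocinneide}. Saloff-Coste and Z\'u\~niga~\cite[Problem~4.1]{SZ} ask for quantitative stability results for time-varying products. Our theorems settle a version of this question for gossip matrices, and show that the amplification is then of order $2^n$. For balanced chains with diagonals bounded below, the consensus weights are known to stay away from zero~\cite{TN}. For randomized algorithms that preserve the average in expectation, the mean square error of the limit is bounded in~\cite{FH}. The Lyapunov functions of Hendrickx and Tsitsiklis~\cite{HT} essentially answer question~(2) for the {\em uniform} target; see Remark~\ref{rem:uniform}. That case does not suffice for question~(1), which requires all targets.

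Some ingredients of the proofs have precedents. Bounding the masses of all subsets by one concave curve is an idea of Lov\'asz and Simonovits~\cite{LS}, and the decomposition into level sets that we use underlies the evolving sets of~\cite{MP}. The doubling in our examples resembles the growth of the Floyd--Warshall iterates in the presence of negative cycles~\cite{hougardy}.

Section~\ref{sec:main} contains the definitions and the three main theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:end} lists what remains open.

\vspace{.1cm}
\noindent{\bf Notations and conventions.}
Throughout, $G=(V,E)$ is a simple connected undirected graph with $V=\{v_1,\ldots,v_n\}$, and we often identify $v_i$ with $i$. Replacing every edge $(v_i,v_j)$ by the two directed edges $v_iv_j$ and $v_jv_i$ gives the digraph $\vec G=(V,\vec E)$. A {\em cycle} is a closed walk in which no node other than the starting one is repeated.

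A set $S\subseteq V$ is {\em nontrivial} if $S\ne\emptyset$ and $S\ne V$. We write $S+j$ for $S\cup\{j\}$ and $S-i$ for $S\setminus\{i\}$, and we abbreviate, e.g., $S\cup\{1,3\}$ to $S+13$. The indicator vector of $S$ is $\bfo_S$, and $\bfo:=\bfo_V$. For $p\in\R^n$, we set $p(S):=\sum_{i\in S}p_i$. The set of probability vectors with positive entries is $\rint\Delta^{n-1}$. Logarithms are natural, and $(x)_+:=\max\{x,0\}$.

\section{Main Results}\label{sec:main}

\subsection{Local stochastic matrices and the holonomy defect}

We use the model of~\cite{CBL}. Every directed edge $v_iv_j$ carries a weight $a_{ij}\in(0,1)$. A gossip on the edge $(v_i,v_j)$ is the map $x\mapsto A_{ij}x$, where the {\em local stochastic matrix} $A_{ij}=A_{ji}$ has the principal submatrix
$$
\begin{bmatrix}1-a_{ij}&a_{ij}\\ a_{ji}&1-a_{ji}\end{bmatrix}
$$
in rows and columns $i,j$, and agrees with the $n\times n$ identity elsewhere. Let $\cA$ be the collection of these matrices. Set $r_{ij}:=a_{ij}/a_{ji}$ and, for a walk $w$ in $\vec G$, let $R_w$ be the product of the $r_{ij}$ over the directed edges of $w$.

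A finite sequence of edges is {\em spanning} if it includes the edges of a spanning tree. An infinite sequence $\gamma=e_1e_2\cdots$ is {\em spanning} if it can be cut into infinitely many finite spanning sequences. For such a $\gamma$, the products $P_\gamma(t):=A_{e_t}\cdots A_{e_1}$ converge to a matrix $\bfo p_\gamma^\top$. The {\bf limit set} $\cL=\cL(\cA)$ is the closure of the set of all these vectors $p_\gamma$. It is a compact subset of $\rint\Delta^{n-1}$; see Lemma~\ref{lem:basic}.

\begin{Definition}[Holonomy defect and distortion]
The {\bf holonomy defect} and the {\bf distortion} of $\cA$ are, respectively,
$$
h:=\max_{C}\,\log R_C\qquad\mbox{and}\qquad
D:=\max_{p,p'\in\cL}\ \max_{k}\ \log\frac{p_k}{p'_k},
$$
where $C$ ranges over the cycles of $\vec G$.
\end{Definition}

Reversing a cycle inverts $R_C$, and $R_C=1$ for cycles of length $2$. Hence $h\ge0$, and $h=0$ means that $\cA$ is holonomic. The number $e^D$ is the supremum of the ratio of two consensus values that can be reached from the same positive initial state.

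A gossip multiplies $x_i-x_j$ by $1-a_{ij}-a_{ji}$. The sign of this factor plays a role:

\begin{Definition}[Overshoot]
The {\bf overshoot} of $\cA$ is
$$
\kappa:=\max\Big\{1,\ \max_{v_iv_j\in\vec E}\frac{a_{ij}}{1-a_{ji}}\Big\}.
$$
We call $\cA$ {\bf order-preserving} if $\kappa=1$, i.e., if $a_{ij}+a_{ji}\le1$ for every edge.
\end{Definition}

For instance, $\cA$ is order-preserving if the two agents agree after each gossip, or if each agent gives weight at least $1/2$ to its own state.

\subsection{Statement of the main results}

The three theorems below correspond to questions (1), (2) and (3).

\subsubsection{Size and location of the limit set}

\begin{Theorem}\label{th:main}
Let $G$ be a simple connected graph on $n\ge3$ nodes. Every set $\cA$ of local stochastic matrices for $G$ satisfies
\begin{equation}\label{eq:main1}
\frac23\,h\;\le\;D\;\le\;\frac{2^n-2}{3}\,\kappa h .
\end{equation}
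If $\cA$ is order-preserving, then
\begin{equation}\label{eq:main2}
\frac23\,h\;\le\;D\;\le\;\Big(2^{n-2}-\frac23\Big)h .
\end{equation}
\end{Theorem}

Next, fix a target $q\in\rint\Delta^{n-1}$. The equality $q^\top A_{ij}=q^\top$ is equivalent to $q_ia_{ij}=q_ja_{ji}$. We measure its failure by the {\em imbalance} $\delta(q)$, and the resulting error in the limit by the {\em spread} $\Sigma(q)$:
$$
\omega_{ij}:=\log\frac{q_ja_{ji}}{q_ia_{ij}},\qquad
\delta(q):=\max_{v_iv_j\in\vec E}\omega_{ij},\qquad
\Sigma(q):=\max_{p,p'\in\cL}\ \max_{k,l}\ \log\frac{p_k/q_k}{p'_l/q_l}.
$$
Since $\omega_{ji}=-\omega_{ij}$, we have $\delta(q)\ge0$. Taking $k=l$ shows that $D\le\Sigma(q)$. Also, $|\log(p_k/q_k)|\le\Sigma(q)$ for all $p\in\cL$ and all $k$, because $p$ and $q$ have the same sum. Let $N(q)\le2^n-2$ be the number of distinct values of $q(S)$ over the nontrivial sets $S$.

\begin{Theorem}\label{th:target}
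Let $G$ be a simple connected graph on $n\ge3$ nodes. For every $\cA$ and every $q\in\rint\Delta^{n-1}$,
\begin{equation}\label{eq:target1}
\delta(q)\;\le\;\Sigma(q)\;\le\;N(q)\,\kappa\,\delta(q).
\end{equation}
If $\cA$ is order-preserving, then
\begin{equation}\label{eq:target2}
\Sigma(q)\;\le\;\min\Big\{3\cdot2^{n-2}-2,\ \frac{2}{\min_iq_i}\Big\}\,\delta(q).
\end{equation}
\end{Theorem}

\begin{Remark}\normalfont
Theorem~\ref{th:main} contains the equivalence in~\cite[Theorem~1]{CBL}, and the case $\delta(q)=0$ of Theorem~\ref{th:target} is the description of the limit given in~\cite{CBL}. None of the bounds involves the smallest $a_{ij}$, the shape of $G$, or the time that $\gamma$ takes to connect the graph.
\end{Remark}

\begin{Remark}\label{rem:uniform}\normalfont
For $q=\frac1n\bfo$, we have $N(q)=n-1$. For order-preserving matrices, this case of~\eqref{eq:target1} is a discrete-time counterpart of the monotonicity of geometrically weighted sums of the sorted states~\cite[Lemma~2]{HT}, and we claim no novelty for it. By~\eqref{eq:target2}, the constant remains linear in $n$ whenever the entries of $q$ are within a fixed factor of each other.
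\end{Remark}

\subsubsection{Optimality of the constants}

\begin{Theorem}\label{th:sharp}
Let $n\ge3$.
\begin{enumerate}
\item[(i)] For every $\eta>0$, there are order-preserving $\cA_M$ on a fixed graph with $n$ nodes, and targets $q^M$, indexed by $M>0$, such that $h=3\eta$, $\delta(q^M)=\eta$, and
$$
\liminf_{M\to\infty}\frac Dh\ge2^{n-2}-1,\qquad
\lim_{M\to\infty}\frac{\Sigma(q^M)}{\delta(q^M)}=3\cdot2^{n-2}-2 .
$$
\item[(ii)] Let $G$ be a triangle with $n-3$ leaves attached to one node, and let $\kappa_0\ge1$. The supremum of $D/h$ over the non-holonomic $\cA$ with overshoot $\kappa_0$ is at least $2^{n-3}\kappa_0/3$.
\item[(iii)] For every $h>0$, the equality $D=\frac23h$ is attained on a triangle by order-preserving matrices.
\end{enumerate}
\end{Theorem}

Thus, the constant $3\cdot2^{n-2}-2$ in~\eqref{eq:target2} is optimal for every $n$ and every positive value of the imbalance. The upper constant in~\eqref{eq:main2} exceeds the optimal one by at most $1/3$. The upper constant in~\eqref{eq:main1} is optimal up to a factor of $8$ for all $n$ and $\kappa$, even among graphs with a single cycle.

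\section{Analysis and Proofs of Theorems}\label{sec:proofs}

The lower bounds come from spanning trees (Subsection~\ref{ssec:trees}). For the upper bounds, we enclose $\cL$ by a concave curve with at most one corner for each subset of $V$, and bound the change of slope at each corner (Subsection~\ref{ssec:envelope}). The exact constant comes from showing that, for order-preserving matrices, the corners together attain at most three quarters of this bound (Subsection~\ref{ssec:cubes}).

\subsection{The limit set and spanning trees}\label{ssec:trees}

We start with elementary facts. Items (a) and (c) are known~\cite{lorenz,CBL}; we include the short proofs.

\begin{Lemma}\label{lem:basic}
Let $n\ge2$, and let $\underline a$ be the smallest nonzero entry of the matrices in $\cA$.
\begin{enumerate}
\item[(a)] For every infinite spanning sequence $\gamma$, the products $P_\gamma(t)$ converge to a matrix $\bfo p_\gamma^\top$ whose entries are at least $\epsilon:=\underline a^{\,n-1}$.
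\item[(b)] If $B$ is a finite product of matrices in $\cA$, or a limit of such products, then $B^\top\cL\subseteq\cL$.
\item[(c)] For every spanning tree of $G$, the unique probability vector $p$ with $p_j=r_{ij}p_i$ on the edges of the tree belongs to $\cL$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Follow one column of $P_\gamma(t)$. A gossip with both or neither of its endpoints in the support of the column preserves the support, and does not decrease the smallest nonzero entry. Any other gossip adds one node to the support, and the smallest nonzero entry remains at least $\underline a$ times its previous value. Every finite spanning sequence enlarges a nontrivial support. Hence, a product over $n-1$ consecutive spanning sequences has all entries at least $\epsilon$, and so contracts $\max_ix_i-\min_ix_i$ by the factor $1-\epsilon$. Since no gossip increases $\max_ix_i$ or decreases $\min_ix_i$, the claim follows.

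(b) Prepending an edge $e$ to $\gamma$ changes $p_\gamma$ into $A_e^\top p_\gamma$, and $\cL$ is closed.

(c) Let $\gamma$ be a spanning sequence that uses only edges of the tree. Then $p^\top P_\gamma(t)=p^\top$ for all $t$, so $p_\gamma=p$.
\end{proof}

\begin{Proposition}\label{prop:lower}
We have $D\ge\frac23h$, and $\Sigma(q)\ge\delta(q)$ for every $q\in\rint\Delta^{n-1}$.
\end{Proposition}

\begin{proof}
Take an edge with $\omega_{ij}=\delta(q)$ and a spanning tree containing it. The vector $p$ of Lemma~\ref{lem:basic}(c) satisfies $(p_i/q_i)/(p_j/q_j)=e^{\omega_{ij}}$, which proves the second inequality.

For the first, assume that $h>0$, and label the nodes so that $C=v_1\cdots v_\ell v_1$ has $R_C=e^h$. Then $\ell\ge3$. Indices $m$ are taken modulo $\ell$. Extend $C$ to a connected spanning subgraph $H$ with $n$ edges. Deleting the edges of $C$ from $H$ leaves $\ell$ trees; let $V_m$ be the node set of the one containing $v_m$. Let $p^{(m)}\in\cL$ be the vector of the spanning tree obtained from $H$ by deleting $(v_{m-1},v_m)$.

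Following $C$ from $v_m$ to $v_{m-1}$ gives $r_{m-1,m}\,p^{(m)}_{m-1}=R_C\,p^{(m)}_m$. Therefore, $p^{(m+1)}$ is obtained from $p^{(m)}$ by multiplying the entries in $V_m$ by $R_C$, and then dividing the whole vector by a normalizing constant $Z_m$. After $\ell$ such steps, we return to the initial vector, and each entry has been multiplied by $R_C$ once. So $Z_1\cdots Z_\ell=R_C$, and $Z_m\le R_C^{1/\ell}$ for some $m$. For this $m$,
$$
D\ge\log\frac{p^{(m+1)}_m}{p^{(m)}_m}=\log\frac{R_C}{Z_m}\ge\Big(1-\frac1\ell\Big)h\ge\frac23h.\qedhere
$$
\end{proof}

The holonomy defect is linked to the imbalance by a standard shortest-path argument:

\begin{Lemma}\label{lem:gauge}
There is a $q\in\rint\Delta^{n-1}$ with $\delta(q)\le h/3$.
\end{Lemma}

\begin{proof}
Give the directed edge $v_iv_j$ the cost $h/3+\log r_{ij}$. A cycle of length $2$ costs $2h/3\ge0$, and a cycle $C$ of length $\ell\ge3$ costs $\ell h/3+\log R_C\ge0$. The least cost $c_j$ of a walk from $v_1$ to $v_j$ is thus finite, and $c_j\le c_i+h/3+\log r_{ij}$ for every $v_iv_j\in\vec E$. With $q_j$ proportional to $e^{c_j}$, we get $\omega_{ij}=c_j-c_i-\log r_{ij}\le h/3$.
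\end{proof}

\subsection{A concave envelope of the limit set}\label{ssec:envelope}

In this subsection and the next, $q$ is fixed and $\delta:=\delta(q)$. For $S\subseteq V$, let
$$
f(S):=\max_{p\in\cL}\,p(S).
$$
We have $f(\emptyset)=0$ and $f(V)=1$. By Lemma~\ref{lem:basic}(a), $f$ is strictly increasing with respect to inclusion.

Let $\psi:[0,1]\to\R$ be the least concave function with $\psi(q(S))\ge f(S)$ for all $S$. Its graph is the upper boundary of the convex hull of the points $(q(S),f(S))$. Thus, $\psi$ is piecewise linear, with $\psi(0)=0$ and $\psi(1)=1$. Its last piece joins a point $(q(S),f(S))$ with $S\ne V$ to $(1,1)$, so all of its slopes are positive.

For each corner $z\in(0,1)$ of $\psi$, choose {\em one} set $S$ with $q(S)=z$ and $f(S)=\psi(z)$. We call the chosen sets {\bf active}; they are nontrivial. Writing $\psi'(z^-)$ and $\psi'(z^+)$ for the one-sided derivatives, define
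$$
\lambda(S):=\log\frac{\psi'(z^-)}{\psi'(z^+)}>0\qquad\mbox{if $S$ is active and $z=q(S)$},
$$
and $\lambda(S):=0$ otherwise. For $p,p'\in\cL$, concavity gives
$$
p_k\le\psi(q_k)\le\psi'(0^+)\,q_k\qquad\mbox{and}\qquad
p'_l\ge1-\psi(1-q_l)\ge\psi'(1^-)\,q_l .
$$
It follows that
\begin{equation}\label{eq:sum}
\Sigma(q)\le\log\frac{\psi'(0^+)}{\psi'(1^-)}=\sum_{S\subseteq V}\lambda(S).
\end{equation}

\begin{Proposition}\label{prop:corner}
For every $S\subseteq V$, we have $\lambda(S)\le\kappa\delta$.
\end{Proposition}

The proof relies on the following lemma:

\begin{Lemma}\label{lem:exit}
For every nontrivial $S$, there are a directed edge $v_iv_j$ with $i\in S$ and $j\notin S$, and a vector $p\in\cL$, such that
\begin{equation}\label{eq:exit}
f(S)=p(S)-a_{ij}p_i+a_{ji}p_j .
\end{equation}
If $a_{ij}+a_{ji}\le1$, then
\begin{equation}\label{eq:step}
\frac{f(S)-f(S-i)}{q_i}\le e^{\omega_{ij}}\,\frac{f(S+j)-f(S)}{q_j}.
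\end{equation}
\end{Lemma}

\begin{proof}
Given an infinite spanning sequence $\gamma$, let $e$ be its first edge with exactly one endpoint in $S$, and let $\gamma'$ be the spanning sequence that follows $e$. The gossips preceding $e$ fix $\bfo_S$. Hence, $p_\gamma(S)=p_{\gamma'}^\top A_e\bfo_S$. Now take a sequence of $\gamma$'s along which $p_\gamma(S)\to f(S)$, and pass to a subsequence along which $e$ is constant and $p_{\gamma'}$ converges to some $p\in\cL$. Then $f(S)=p^\top A_e\bfo_S$, which is~\eqref{eq:exit}.

We can rewrite~\eqref{eq:exit} as
$$
f(S)=a_{ij}\,p(S-i)+(1-a_{ij}-a_{ji})\,p(S)+a_{ji}\,p(S+j).
$$
If the three coefficients are nonnegative, then bounding $p$ by $f$ on each set gives
$$
a_{ij}\big(f(S)-f(S-i)\big)\le a_{ji}\big(f(S+j)-f(S)\big),
$$
which is~\eqref{eq:step}.
\end{proof}

For each nontrivial $S$, we fix one such directed edge and call it the {\bf exit edge} of $S$.

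\begin{proof}[Proof of Proposition~\ref{prop:corner}]
Let $S$ be active, with exit edge $v_iv_j$. Put $z:=q(S)$, $\sigma_\pm:=\psi'(z^\pm)$ and $s:=a_{ij}+a_{ji}$. Since $f(S)=\psi(z)$ and $\psi$ is concave, every $T\subseteq V$ satisfies
\begin{equation}\label{eq:tangent}
f(T)-f(S)\le\sigma_+\,(q(T)-z)_+-\sigma_-\,(z-q(T))_+ .
\end{equation}
If $s\le1$, then~\eqref{eq:step} and~\eqref{eq:tangent} give $\sigma_-\le e^{\omega_{ij}}\sigma_+$, so $\lambda(S)\le\delta$.

If $s>1$, we write~\eqref{eq:exit} as the convex combination
$$
f(S)=(1-a_{ji})\,p(S-i)+(s-1)\,p(S-i+j)+(1-a_{ij})\,p(S+j).
$$
Bounding $p$ by $f$ and applying~\eqref{eq:tangent} to the three sets, we obtain $\sigma_-X\le\sigma_+Y$, where
\begin{align*}
X&:=(1-a_{ji})q_i+(s-1)(q_i-q_j)_+,\\
Y&:=(1-a_{ij})q_j+(s-1)(q_j-q_i)_+.
\end{align*}
Since $a_{ij}q_i\le\kappa(1-a_{ji})q_i\le\kappa X$,
$$
Y-X=a_{ji}q_j-a_{ij}q_i\le(e^\delta-1)\,a_{ij}q_i\le\kappa(e^\delta-1)X .
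$$
Thus, $\sigma_-/\sigma_+\le1+\kappa(e^\delta-1)\le e^{\kappa\delta}$, by Bernoulli's inequality.
\end{proof}

\subsection{The exact bound for order-preserving matrices}\label{ssec:cubes}

Throughout this subsection, $\cA$ is order-preserving, $n\ge3$, and the nodes are labeled so that $q_1\le q_2\le\cdots\le q_n$. Our goal is the following result:

\begin{Proposition}\label{prop:exact}
We have $\sum_{S\subseteq V}\lambda(S)\le(3\cdot2^{n-2}-2)\,\delta$.
\end{Proposition}

We work with logarithmic slopes. For $0\le x<x'\le1$, set
$$
y[x,x']:=\log\frac{\psi(x')-\psi(x)}{x'-x},\qquad y(x^\pm):=\log\psi'(x^\pm).
$$
By concavity, $y[x,x']$ is non-increasing in each argument. For an interval $I$, let $\Lambda(I)$ be the sum of the $\lambda(S)$ with $q(S)\in I$. Then
\begin{equation}\label{eq:Lambda}
\Lambda([x,x'])=y(x^-)-y({x'}^{+})\qquad\mbox{for }0<x\le x'<1 .
\end{equation}
We need three lemmas.

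\begin{Lemma}\label{lem:chord}
Let $S$ be a nontrivial set with exit edge $v_iv_j$, and let $z=q(S)$. For $0<d\le q_i$ and $0<u\le q_j$,
\begin{equation}\label{eq:chord0}
\frac{f(S)-\psi(z-d)}{d}\le e^{\delta}\,\frac{\psi(z+u)-f(S)}{u}.
\end{equation}
If $S$ is active, then $0<\lambda(S)\le\omega_{ij}$, and
\begin{equation}\label{eq:chord}
y[z-d,z]\le y[z,z+u]+\delta .
\end{equation}
In~\eqref{eq:chord}, one may replace $y[z-d,z]$ by $y(z^-)$, and $y[z,z+u]$ by $y(z^+)$.
\end{Lemma}

\begin{proof}
For $d=q_i$ and $u=q_j$, inequality~\eqref{eq:chord0} holds with $\omega_{ij}$ in place of $\delta$, by~\eqref{eq:step} and $f(T)\le\psi(q(T))$. With $g:=\psi(z)-f(S)\ge0$, the two fractions are
$$
\frac{\psi(z)-\psi(z-d)}{d}-\frac gd\qquad\mbox{and}\qquad
\frac{\psi(z+u)-\psi(z)}{u}+\frac gu .
$$
The first is non-decreasing in $d$. The second is positive and non-increasing in $u$. So the inequality, still with $\omega_{ij}$, holds for all smaller $d$ and $u$, and $\omega_{ij}$ can be replaced by $\delta$. If $S$ is active, then $g=0$, and the remaining statements follow by taking logarithms and letting $d$, $u$ or both tend to $0$.
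\end{proof}

\begin{Lemma}\label{lem:window}
Let $b<c$ and $t>0$, and suppose that $y[b,c]\le y[b+t,c+t]+K$. Then $\Lambda((x,x+t))\le K$ for all $x$ in a subset of $(b,c)$ of positive measure.
\end{Lemma}

\begin{proof}
Otherwise, $\psi'(x)>e^K\psi'(x+t)$ for almost every $x\in(b,c)$. Integrating over $(b,c)$ contradicts the hypothesis.
\end{proof}

In particular, $x$ can be chosen to avoid any given point.

To treat all subsets alike, let $\bar\lambda(\emptyset)=\bar\lambda(V):=\delta$, and $\bar\lambda(S):=\lambda(S)$ for nontrivial $S$. Then $0\le\bar\lambda\le\delta$. For $U\subseteq V\setminus\{1,2\}$, define the {\em square}
$$
Q(U):=\{U,\ U+1,\ U+2,\ U+12\}.
$$
We call it {\em heavy} if the sum of $\bar\lambda$ over its four members exceeds $3\delta$. In a heavy square, every nontrivial member is active, and the sum of $\bar\lambda$ over any two members exceeds $\delta$.

\begin{Lemma}\label{lem:square}
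If $Q(U)$ is heavy, then at least one of the following holds:
\begin{enumerate}
\item[(A)] the exit edge $v_iv_j$ of $U+1$ has $j\ge3$;
\item[(B)] the exit edge $v_iv_j$ of $U+2$ has $i\ge3$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Suppose that both fail. Then the exit edges of $U+1$ and $U+2$ have the forms $v_iv_2$ and $v_2v_j$, respectively. Both sets are nontrivial, hence active, so $\omega_{i2}>0$ and $\omega_{2j}>0$ by Lemma~\ref{lem:chord}. Because $\omega_{12}=-\omega_{21}$, we cannot have $i=j=1$. Let $z:=q(U)$.

Assume first that $i\ge3$. Then $i\in U$, so $U$ is nontrivial. Apply~\eqref{eq:chord} to $U+1$ with $d=u=q_2$. By Lemma~\ref{lem:window}, there is an $x\in(z+q_1-q_2,\,z+q_1)$, $x\ne z$, with $\Lambda((x,x+q_2))\le\delta$. The interval $(x,x+q_2)$ contains $q(U+1)$. It also contains $q(U)$ if $x<z$, and $q(U+2)$ if $x>z$.

Assume next that $j\ge3$. Then $j\notin U+12$, so $U+12$ is nontrivial. Apply~\eqref{eq:chord} to $U+2$ with $d=u=q_2$. There is an $x\in(z,z+q_2)$, $x\ne z+q_1$, with $\Lambda((x,x+q_2))\le\delta$. The interval $(x,x+q_2)$ contains $q(U+2)$. It also contains $q(U+1)$ if $x<z+q_1$, and $q(U+12)$ if $x>z+q_1$.

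In each case, the sum of $\bar\lambda$ over two members of $Q(U)$ is at most $\delta$, a contradiction.
\end{proof}

We now show that the excess of a heavy square is compensated by a neighboring square.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
The $2^{n-3}$ {\em cubes} $Q(W)\cup Q(W+3)$, for $W\subseteq V\setminus\{1,2,3\}$, partition the subsets of $V$. Since $\sum_S\bar\lambda(S)=\sum_S\lambda(S)+2\delta$, it suffices to prove that the sum of $\bar\lambda$ over each cube is at most $6\delta$.

Fix $W$. In this proof, the arguments of $\psi$, $y$ and $\Lambda$ are measured from $q(W)$. Thus $W$ is located at $0$, the set $W+13$ is located at $q_1+q_3$, and so on. We write $\lambda_1$ for $\lambda(W+1)$, $\lambda_{13}$ for $\lambda(W+13)$, etc. The six members of the cube other than $W$ and $W+123$ are nontrivial. In Lemma~\ref{lem:chord}, the values $d=q_1$ and $u=q_1$ are allowed for every set, $d=q_3$ is allowed for $W+3$, and $u=q_3$ is allowed for $W+12$.

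If neither square is heavy, there is nothing to prove. Otherwise, Lemma~\ref{lem:square} leaves four cases. In Cases~1 and~2, we find four nontrivial members of the cube over which $\lambda$ sums to at most $2\delta$. In Cases~3 and~4, we find five over which it sums to at most $3\delta$. Since $\bar\lambda\le\delta$ on the other members, either outcome suffices.

\vspace{.1cm}\noindent
{\em Case 1: $Q(W+3)$ is heavy and satisfies (A).}
The sets $W+3$ and $W+13$ are active. The exit edge of $W+13$ ends outside $W+123$, so $W+123$ is nontrivial. Apply~\eqref{eq:chord} to $W+3$ with $(d,u)=(q_3,q_1)$, and to $W+13$ with $(d,u)=(q_1,q_3)$. Together, these give
$$
y[0,q_3]\le y[q_1+q_3,\,q_1+2q_3]+2\delta .
$$
By Lemma~\ref{lem:window}, there is an $x\in(0,q_3)$, $x\ne q_2$, such that $I:=(x,\,x+q_1+q_3)$ has $\Lambda(I)\le2\delta$. The sets $W+3$ and $W+13$ are located in $I$. So are $W+2$ and $W+12$ if $x<q_2$, and so are $W+23$ and $W+123$ if $x>q_2$.

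\vspace{.1cm}\noindent
{\em Case 2: $Q(W)$ is heavy and satisfies (B).}
The sets $W+2$ and $W+12$ are active. The exit edge of $W+2$ starts in $W$, so $W$ is nontrivial. Apply~\eqref{eq:chord} to $W+2$ with $(d,u)=(q_3,q_1)$, and to $W+12$ with $(d,u)=(q_1,q_3)$. We get
$$
y[q_2-q_3,\,q_2]\le y[q_1+q_2,\,q_1+q_2+q_3]+2\delta .
$$
Hence, there is an $x\in(q_2-q_3,q_2)$, $x\ne0$, such that $I:=(x,\,x+q_1+q_3)$ has $\Lambda(I)\le2\delta$. The sets $W+2$ and $W+12$ are located in $I$. So are $W$ and $W+1$ if $x<0$, and so are $W+3$ and $W+13$ if $x>0$.

\vspace{.1cm}\noindent
{\em Case 3: $Q(W)$ is heavy and satisfies (A).}
Put $b:=q_1+q_3$. We show that
\begin{equation}\label{eq:five1}
\lambda_1+\lambda_2+\lambda_3+\lambda_{12}+\lambda_{13}\le3\delta .
\end{equation}
These five sets are located in $[q_1,b]$. By~\eqref{eq:chord} for the active set $W+1$, with $u=q_3$,
\begin{equation}\label{eq:case3}
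y(q_1^-)\le y[q_1,b]+\delta .
\end{equation}
If neither $W+3$ nor $W+13$ is active, then~\eqref{eq:five1} is clear. If only $W+3$ is active, then~\eqref{eq:chord} gives
$$
y[q_1,b]\le y[0,q_3]\le y(q_3^+)+\delta .
$$
By~\eqref{eq:Lambda} and~\eqref{eq:case3}, $\lambda_1+\lambda_2+\lambda_3\le\Lambda([q_1,q_3])\le2\delta$, and~\eqref{eq:five1} follows.

Now let $W+13$ be active, with exit edge $v_iv_j$. By~\eqref{eq:Lambda} and~\eqref{eq:case3}, it is enough to show that $y[q_1,b]\le y(b^+)+2\delta$. If $i\ge3$, this follows from~\eqref{eq:chord} with $d=q_3$. Otherwise $i=1$, and we set
$$
\sigma:=\frac{f(W+13)-f(W+3)}{q_1}=\frac{\psi(b)-f(W+3)}{q_1}>0 .
$$
By~\eqref{eq:step} and~\eqref{eq:tangent} for $W+13$, we have $\sigma\le e^\delta\psi'(b^+)$. By~\eqref{eq:chord0} for $W+3$, with $(d,u)=(q_3,q_1)$, we have $f(W+3)-\psi(0)\le e^\delta\sigma q_3$. Adding $\sigma q_1$ yields $\psi(b)-\psi(0)\le e^\delta\sigma b$. Therefore,
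$$
y[q_1,b]\le y[0,b]\le\log\sigma+\delta\le y(b^+)+2\delta .
$$

\vspace{.1cm}\noindent
{\em Case 4: $Q(W+3)$ is heavy and satisfies (B).}
Put $b:=q_2+q_3$ and $c:=q_1+q_2+q_3$. We show that
\begin{equation}\label{eq:five2}
\lambda_2+\lambda_3+\lambda_{12}+\lambda_{13}+\lambda_{23}\le3\delta .
\end{equation}
These five sets are located in $[q_2,b]$. By~\eqref{eq:chord} for the active set $W+23$, with $d=q_3$,
\begin{equation}\label{eq:case4}
y[q_2,b]\le y(b^+)+\delta .
\end{equation}
If neither $W+2$ nor $W+12$ is active, then~\eqref{eq:five2} is clear. If only $W+12$ is active, then~\eqref{eq:chord} gives
$$
y((q_1+q_2)^-)\le y[q_1+q_2,\,c]+\delta\le y[q_2,b]+\delta .
$$
By~\eqref{eq:Lambda} and~\eqref{eq:case4}, $\lambda_{12}+\lambda_{13}+\lambda_{23}\le\Lambda([q_1+q_2,b])\le2\delta$, and~\eqref{eq:five2} follows.

Now let $W+2$ be active, with exit edge $v_iv_j$. By~\eqref{eq:Lambda} and~\eqref{eq:case4}, it is enough to show that $y(q_2^-)\le y[q_2,b]+2\delta$. If $j\ge3$, this follows from~\eqref{eq:chord} with $u=q_3$. Otherwise $j=1$, and we set
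$$
\sigma:=\frac{f(W+12)-f(W+2)}{q_1}=\frac{f(W+12)-\psi(q_2)}{q_1}>0 .
$$
By~\eqref{eq:step} and~\eqref{eq:tangent} for $W+2$, we have $\psi'(q_2^-)\le e^\delta\sigma$. By~\eqref{eq:chord0} for $W+12$, with $(d,u)=(q_1,q_3)$, we have $\psi(c)-f(W+12)\ge e^{-\delta}\sigma q_3$. Adding $\sigma q_1$ yields $\psi(c)-\psi(q_2)\ge e^{-\delta}\sigma(c-q_2)$. Therefore,
$$
y(q_2^-)\le\log\sigma+\delta\le y[q_2,c]+2\delta\le y[q_2,b]+2\delta .
$$
This settles the last case.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:target}}

\begin{proof}[Proof of Theorem~\ref{th:target}]
The lower bound is in Proposition~\ref{prop:lower}. There are at most $N(q)$ active sets, so~\eqref{eq:sum} and Proposition~\ref{prop:corner} give the upper bound in~\eqref{eq:target1}.

Let $\cA$ be order-preserving. The first bound in~\eqref{eq:target2} follows from~\eqref{eq:sum} and Proposition~\ref{prop:exact}. For the second, let $\underline q:=\min_iq_i$, and let $z<z'$ be corners of $\psi$ with $z'-z\le\underline q$. Applying~\eqref{eq:chord} at $z$ with $u=z'-z$, and at $z'$ with $d=z'-z$, we get
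$$
y(z^-)\le y[z,z']+\delta\le y({z'}^{+})+2\delta .
$$
A single corner contributes at most $\delta$ to $\Lambda$. Hence, $\Lambda(I)\le2\delta$ for every closed interval $I$ of length $\underline q$. The intervals $[m\underline q,(m+1)\underline q]$, for $1\le m\le\lfloor1/\underline q\rfloor$, cover all corners. By~\eqref{eq:sum}, $\Sigma(q)\le2\delta/\underline q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bound is in Proposition~\ref{prop:lower}. Choose $q$ with $\delta(q)\le h/3$ by Lemma~\ref{lem:gauge}. Since $D\le\Sigma(q)$, the upper bounds follow from~\eqref{eq:target1} and~\eqref{eq:target2}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}

The examples are built one node at a time. The next result shows that two limits of a network can be combined after a node is added: the first sets the total weight of the old nodes, and the second distributes that weight among them.

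\begin{Proposition}\label{prop:extend}
Let $G$ have $m\ge2$ nodes. Let $G'$ be obtained by adding a node $v_{m+1}$ and some edges incident to it, and let $\cA'$ have the same weights as $\cA$ on the edges of $G$. Then, for every neighbor $v_l$ of $v_{m+1}$ and all $p,p'\in\cL(\cA)$,
$$
\frac{1}{1+r_{l,m+1}\,p_l}\begin{bmatrix}p'\\ r_{l,m+1}\,p_l\end{bmatrix}\in\cL(\cA').
$$
\end{Proposition}

\begin{proof}
The matrix $B_p:=\diag(\bfo p^\top,1)$ is a limit of products of matrices in $\cA'$. Its transpose sends every probability vector with last entry $1-s$ to $[sp;\,1-s]$. By Lemma~\ref{lem:basic}(b), $\cL(\cA')$ contains a vector of this form. Applying $A_{l,m+1}^\top$ and then $B_p^\top$ gives another such vector in $\cL(\cA')$, with $s$ replaced by
$$
s-a_{l,m+1}\,p_l\,s+a_{m+1,l}\,(1-s).
$$
This affine map has slope in $(-1,1)$ and fixed point $s^*=1/(1+r_{l,m+1}p_l)$. Iterating it, and using that $\cL(\cA')$ is closed, we get $[s^*p;\,1-s^*]\in\cL(\cA')$. It remains to apply $B_{p'}^\top$.
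\end{proof}

Whenever we prescribe only the ratio $r_{ij}=1/r_{ji}$ of an edge below, its weights are $a_{ij}=r_{ij}/(1+r_{ij})$ and $a_{ji}=1/(1+r_{ij})$. These sum to $1$, so the edge does not increase the overshoot.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
{\em Item (i).} Let $t:=e^\eta$. Take the graph with the edge $(v_1,v_2)$ and the edges $(v_1,v_m)$ and $(v_2,v_m)$ for $3\le m\le n$. Set
$$
r_{12}=t,\qquad r_{1m}=t^{-1}M^{m-2},\qquad r_{2m}=t\,M^{m-2},
$$
and let $q^M$ be proportional to $[1;\,1;\,M;\,\cdots;\,M^{n-2}]$. Then $|\omega_{ij}|=\eta$ on every edge, so $\delta(q^M)=\eta$. Up to orientation and starting node, the cycles of length greater than $2$ are $v_1v_2v_mv_1$, with $R_C=t^3$, and $v_1v_mv_2v_{m'}v_1$, with $R_C=1$. Thus, $h=3\eta$.

Let $\cL_m$ be the limit set of the subgraph induced by the first $m$ nodes. We show by induction on $m\ge2$ that there are vectors $p^+,p^-\in\cL_m$, depending on $M$, and constants $\xi_m^+,\xi_m^->0$ such that
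$$
M^{m-2}\,(p_1^\pm,\,p_2^\pm)\longrightarrow\xi_m^\pm\,(1,t)\qquad\mbox{as }M\to\infty .
$$
For $m=2$, Lemma~\ref{lem:basic}(c) gives this with $\xi_2^\pm=1/(1+t)$. For the inductive step, apply Proposition~\ref{prop:extend} with $(l,p,p')=(1,p^-,p^+)$ to obtain the new $p^+$, and with $(l,p,p')=(2,p^+,p^-)$ to obtain the new $p^-$. Since $r_{1,m+1}\,p_1^-/M\to\xi_m^-/t$ and $r_{2,m+1}\,p_2^+/M\to t^2\xi_m^+$, the claim holds for $m+1$ with
$$
\xi_{m+1}^+=\frac{t\,\xi_m^+}{\xi_m^-},\qquad \xi_{m+1}^-=\frac{\xi_m^-}{t^2\,\xi_m^+}.
$$
The numbers $\rho_m:=\log(\xi_m^+/\xi_m^-)$ therefore satisfy $\rho_2=0$ and $\rho_{m+1}=2\rho_m+3\eta$, so
$$
\rho_n=3\eta\,(2^{n-2}-1).
$$
Comparing $p_1^+$ with $p_1^-$ gives $\liminf D\ge\rho_n=(2^{n-2}-1)h$. Comparing $p_2^+$ with $p_1^-$, and using $q^M_1=q^M_2$, gives
$$
\liminf_{M\to\infty}\Sigma(q^M)\ge\rho_n+\eta=(3\cdot2^{n-2}-2)\,\eta .
$$
The matching upper bound is~\eqref{eq:target2}.

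\vspace{.1cm}\noindent
{\em Item (ii).} Let $0<\beta<\kappa_0/(1+\kappa_0)$ and $\alpha:=1-\beta/\kappa_0$. On the triangle, set $a_{12}=a_{23}=a_{31}=\alpha$ and $a_{21}=a_{32}=a_{13}=\beta$. We have $\alpha>\beta$ and $\alpha+\beta\ge1$, so $\alpha(1-\alpha)\le\beta(1-\beta)$. Hence,
$$
\kappa=\frac{\beta}{1-\alpha}=\kappa_0,\qquad h=3\log\frac\alpha\beta .
$$
Let $p^{(i)}$ be the normalization of the vector with $1-\beta$ in position $i$ and $1-\alpha$ in the other two positions. A direct computation gives $A_{i,i+1}^\top p^{(i)}=p^{(i+1)}$, with indices modulo $3$. So $p^{(1)}$ is a left fixed vector of $A_{12}A_{23}A_{31}$, and equals $p_\gamma$ for the corresponding periodic sequence $\gamma$. By Lemma~\ref{lem:basic}(b), $p^{(2)}\in\cL$ as well. As $\beta\to\kappa_0/(1+\kappa_0)$, we have $\alpha-\beta\to0$ and
$$
\frac1h\log\frac{p^{(1)}_1}{p^{(2)}_1}
=\frac{\log(1-\beta)-\log(1-\alpha)}{3(\log\alpha-\log\beta)}\longrightarrow\frac{\kappa_0}{3}.
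$$

Now let $p,p'$ be in the limit set of any network, and attach a leaf to $v_1$, with ratio $M$ from $v_1$ to the leaf. This changes neither $h$ nor $\kappa$. By Proposition~\ref{prop:extend}, the new limit set contains vectors with first entries $p_1/(1+Mp'_1)$ and $p'_1/(1+Mp_1)$. Their ratio tends to $(p_1/p'_1)^2$ as $M\to\infty$. Each of the $n-3$ leaves thus doubles the logarithmic ratio, up to an arbitrarily small error, and item~(ii) follows.

\vspace{.1cm}\noindent
{\em Item (iii).} On the triangle, set $r_{12}=r_{23}=r_{31}=r:=e^{-h/3}$. Let $\mathcal K$ be the set of probability vectors with $p_{i+1}\ge rp_i$ for all $i$ modulo $3$. Applied to a vector in $\mathcal K$, the matrix $A_{i,i+1}^\top$ moves mass from $i+1$ to $i$ until $p_{i+1}=rp_i$. This preserves the other two inequalities, so $\mathcal K$ is invariant. It is closed and contains $\frac13\bfo$, so it contains every $p_\gamma=\lim_tP_\gamma(t)^\top\frac13\bfo$. Every $p\in\mathcal K$ satisfies
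$$
(1+r+r^2)\,p_i\le1\le(1+r^{-1}+r^{-2})\,p_i\qquad\mbox{for all }i .
$$
Thus, $D\le\log r^{-2}=\frac23h$, and equality holds by Proposition~\ref{prop:lower}.
\end{proof}

\section{Conclusions}\label{sec:end}

We have shown that the holonomy of a weighted gossip process controls, from both sides, how much its limit depends on the order of the gossips. For order-preserving weights, the constants depend only on the number of agents, and a suitable order can amplify the holonomy defect by a factor of about $2^{n-2}$. For the deviation from a target vector, the optimal constant is exactly $3\cdot2^{n-2}-2$.

Two gaps remain. The optimal upper constant in~\eqref{eq:main2} lies between $2^{n-2}-1$ and $2^{n-2}-\frac23$; we expect the former value, but have not proved it. When overshoot is allowed, our bounds are up to a factor of $8$ apart. It would also be of interest to determine the optimal constant for each fixed graph, and to find similar estimates for the vector-valued processes of~\cite{BBB}.

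\end{document}
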